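\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,cite,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\id}{\textnormal{Id}}
\newcommand{\gra}{\textnormal{gra}\,}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\numberwithin{equation}{section}

\begin{document}
\title[Larger step-sizes and optimal rates for NFBM]{Nonlinear Forward-Backward with Momentum:\\ Larger Step-Sizes and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the nonlinear forward-backward with momentum (NFBM), the Lipschitz and the cocoercive operator share a single step-size budget, and inertial steps draw on the same budget. We ask whether this coupling is necessary, and show that the answer depends on the order in which the operators are evaluated. Consider a $\zeta$-Lipschitz and a $\mu$-cocoercive operator. Shifting the argument of the latter along the momentum requires no further evaluation and raises the bound $2\mu/(1+4\mu\zeta)$ of forward-half-reflected-backward to $2\mu/(1+4\mu^2\zeta^2)$ if $2\mu\zeta\leq1$, and to $1/(2\zeta)$ otherwise. A second method, which makes the same evaluations as forward-backward-half-forward, converges for every step-size below $\min\{1/\zeta,2\mu\}$. For strongly monotone problems, we then determine the exact minimax linear rate of all deterministic methods with each of the three corresponding evaluation patterns. In particular, no inertial, relaxed, or restarted version of forward-half-reflected-backward attains the worst-case rate of the shifted method.
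\end{abstract}
\maketitle

\section{Introduction}
Problems in convex optimization, games, and imaging often lead to an inclusion $0\in(\tilde A+B+C)x$, in which $\tilde A$ is accessed through its resolvent, $B$ is $\zeta$-Lipschitz, and $C$ is $\mu$-cocoercive \cite{BC,CP}. Two standard methods exploit this structure. Forward-half-reflected-backward (FHRB) \cite{MT} evaluates each operator once per iteration. Forward-backward-half-forward (FBHF) \cite{BD}, which extends \cite{Tseng}, evaluates $B$ twice. Their step-sizes must lie below
\[
\Gamma_1=\frac{2\mu}{1+4\mu\zeta}\qquad\text{and}\qquad\chi=\frac{4\mu}{1+\sqrt{1+16\mu^2\zeta^2}},
\]
respectively. Each bound is strictly smaller than what $B$ alone or $C$ alone would require. Both methods have extensions based on warped resolvents \cite{BuiC,Gis}: FBHF is an instance of the nonlinear forward-backward (NFB) \cite{Gis}, and FHRB is an instance of the nonlinear forward-backward with momentum (NFBM) \cite{MBG}.

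Rold\'an and Vega \cite{RV} added inertia and relaxation to NFBM, and allowed $C$ to be evaluated at an extrapolated point of its own. They observed that their admissible inertial parameters vanish as the step-size tends to $\Gamma_1$, and they left the search for larger step-sizes to future work. The conditions for the later variants in \cite{MRV,MR,QGZT} also couple $\zeta$ and $\mu$. For $C=0$, Shehu \cite{Shehu} proved that the bound $1/(2\zeta)$ is sharp for the recurrence of \cite{MT}. Uncoupled conditions are known in two other settings. For linear compositions, the method of \cite{Yan} removes the coupling present in Condat--V\~u \cite{Condat,Vu}. Projective splitting \cite{JE} gives each operator its own step-size, and then performs a projection in a product space.

This article asks how much of the coupling between $\zeta$ and $\mu$ is unavoidable. We first propose two algorithms with general nonlinear kernels. The first one evaluates $C$ at a separate point, as in \cite{RV}, but extrapolates along the nonlinear momentum instead of the last displacement. The second one keeps an estimate of the value of $C$ at the solutions. With the same numbers of evaluations as FHRB and FBHF, they converge weakly for step-sizes below
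\begin{equation}\label{eq:Gammas}
\Gamma_2=\begin{cases}\dfrac{2\mu}{1+4\mu^2\zeta^2},&\text{if }2\mu\zeta\leq1,\\[2mm]\dfrac1{2\zeta},&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad\Gamma_3=\min\Big\{\frac1\zeta,2\mu\Big\},
\end{equation}
respectively. The ratios $\Gamma_2/\Gamma_1$ and $\Gamma_3/\chi$ always exceed $1$, and both reach $(1+\sqrt5)/2$.

We then show that these bounds are optimal. Since relaxation can enlarge a nominal step-size without making a method faster, we compare methods by their linear rates when $\tilde A+B$ is $\rho$-strongly monotone. For three evaluation patterns, Theorem~\ref{teo:minimax} gives the best rates $q_1,q_2,q_3$ that a deterministic method can guarantee. The rates are exact for all $\rho$, $\zeta$, and $\mu$, and they satisfy $q_i=1-\Gamma_i\rho+o(\rho)$. All the variants of FHRB in \cite{RV} follow the first pattern, and $q_2<q_1$. As in \cite[Section~5.2]{RV}, only the sum $\tilde A+B$ is assumed to be monotone; see Remark~\ref{rem:scope}.

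Section~\ref{sec:pro} states the problem and the algorithms, and Section~\ref{sec:pre} fixes the notation. Weak convergence is proved in Section~\ref{sec:conv} and specialized in Section~\ref{sec:pc}. Section~\ref{sec:opt} contains the optimal rates, and Section~\ref{sec:conc} concludes.

\section{Problem Statement and Proposed Algorithms}\label{sec:pro}
We work in the framework of \cite{MBG,RV}.
\begin{pro}\label{pro:main}
Let $\H$ be a real Hilbert space and let $S\colon\H\to\H$ be linear, bounded, self-adjoint, and strongly monotone. Given a maximally monotone operator $A\colon\H\to2^\H$ and an operator $C\colon\H\to\H$ that is $\mu$-cocoercive with respect to $S$, where $\mu>0$,
\[
\text{find }x\in\H\text{ such that }0\in(A+C)x.
\]
The solution set $\bm Z$ is assumed to be nonempty.
\end{pro}
Given step-sizes $\gamma_n>0$ and kernels $M_n\colon\H\to\H$, we write $T_n=\gamma_nM_n-S$. NFBM is the recurrence
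\begin{equation}\label{eq:NFBM}
(\forall n\in\N)\quad\left\lfloor\begin{aligned}
&x_{n+1}=(M_n+A)^{-1}(M_nx_n-Cx_n+u_n/\gamma_n),\\
&u_{n+1}=T_nx_{n+1}-T_nx_n.
\end{aligned}\right.
\end{equation}
If $T_n$ is $\zeta_n$-Lipschitz with respect to $S$, the convergence condition of \cite[Theorem~3.1]{MBG} is
\begin{equation}\label{eq:old}
\sup_{n\geq1}\Big(\zeta_{n-1}+\zeta_n+\frac{\gamma_n}{2\mu}\Big)<1.
\end{equation}
In \eqref{eq:NFBM}, the momentum $u_n$ is available before $C$ is evaluated. Our first algorithm uses it to choose the point of evaluation.
\begin{algo}\label{algo:shift}
In the setting of Problem~\ref{pro:main}, let $Q\colon\H\to\H$ be linear, bounded, self-adjoint, and strongly monotone, let $(x_0,u_0)\in\H^2$, and iterate
\begin{equation}\label{eq:shift}
(\forall n\in\N)\quad\left\lfloor\begin{aligned}
&z_n=x_n+Q^{-1}u_n,\\
&x_{n+1}=(M_n+A)^{-1}(M_nx_n-Cz_n+u_n/\gamma_n),\\
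&u_{n+1}=T_nx_{n+1}-T_nx_n.
\end{aligned}\right.
\end{equation}
\end{algo}
The basic choice is $Q=\beta S$ with $\beta\in\left]0,1\right[$. Other choices avoid inverting $S$ (see Section~\ref{sec:pd}). Our second algorithm evaluates the kernel at two new points per iteration, as NFB does.
\begin{algo}\label{algo:track}
In the setting of Problem~\ref{pro:main}, let $\delta>0$, let $(x_0,h_0)\in\H^2$, and iterate
\begin{equation}\label{eq:track}
(\forall n\in\N)\quad\left\lfloor\begin{aligned}
&y_n=x_n-\gamma_nS^{-1}(Cx_n-h_n),\\
&p_{n+1}=(M_n+A)^{-1}(M_ny_n-h_n),\\
&x_{n+1}=p_{n+1}+S^{-1}(T_np_{n+1}-T_ny_n),\\
&h_{n+1}=h_n+\delta\gamma_nS(p_{n+1}-y_n).
\end{aligned}\right.
\end{equation}
\end{algo}
Replacing $h_n$ by $Cx_n$ in the first three lines gives NFB in the form studied in \cite{MRV}, whose condition is $\sup_n(\zeta_n^2+\gamma_n/(2\mu))<1$. The vector $h_n$ estimates the value of $C$ on $\bm Z$. A forward step corrected by such a control variate appears, for a different purpose, in ProxSkip \cite{ProxSkip}.

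\section{Notation and Preliminaries}\label{sec:pre}
For a linear, bounded, self-adjoint, and strongly monotone operator $S$, we set $\scal{x}{y}_S=\scal{Sx}{y}$ and write $\|\cdot\|_S$ for the associated norm. For all $a,b,p,x\in\H$ and $\alpha\in\R$,
\begin{align}
2\scal{a-b}{p-x}_S&=\|a-x\|_S^2-\|b-x\|_S^2-\|a-p\|_S^2+\|b-p\|_S^2,\label{eq:four}\\
\|\alpha a+(1-\alpha)b\|^2&=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2.\label{eq:convex}
\end{align}
An operator $T\colon\H\to\H$ is $\zeta$-Lipschitz with respect to $S$ if $\|Tx-Ty\|_{S^{-1}}\leq\zeta\|x-y\|_S$ for all $x,y$. It is $\mu$-cocoercive with respect to $S$ if $\scal{x-y}{Tx-Ty}\geq\mu\|Tx-Ty\|_{S^{-1}}^2$ for all $x,y$. We omit $S$ when $S=\id$. The graph of $A$ is $\gra A$ and its resolvent is $J_A=(\id+A)^{-1}$. Our reference for monotone operators is \cite{BC}. We use Opial's lemma in the following form.
\begin{lem}\label{lem:opial}
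In the setting of Problem~\ref{pro:main}, suppose that $(\|x_n-x\|_S)_{n\in\N}$ converges for every $x\in\bm Z$, and that there are $(p_n,v_n)\in\gra(A+C)$ with $p_n-x_n\to0$ and $v_n\to0$. Then $(x_n)_{n\in\N}$ converges weakly to a point in $\bm Z$.
\end{lem}
\begin{proof}
The operator $A+C$ is maximally monotone \cite[Corollary~25.5]{BC}, so its graph is sequentially weak-strong closed \cite[Proposition~20.38]{BC}. Hence, every weak sequential cluster point of $(x_n)_{n\in\N}$ lies in $\bm Z$, and \cite[Lemma~2.47]{BC} applies in $(\H,\scal{\cdot}{\cdot}_S)$.
\end{proof}

\section{Nonlinear Forward-Backward with Larger Step-Sizes}\label{sec:conv}
We treat the two algorithms in turn. Under the next assumption, $(M_n+A)^{-1}$ is single valued with full domain \cite[Proposition~3.1]{MBG}, so both are well defined.
\begin{asume}\label{as:1}
In the setting of Problem~\ref{pro:main}, $\inf_n\gamma_n>0$ and, for every $n\in\N$, $T_n$ is $\zeta_n$-Lipschitz with respect to $S$ for some $\zeta_n\in\left[0,1\right[$.
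\end{asume}

\subsection{Convergence of Algorithm~\ref{algo:shift}}
The analysis in \cite{MBG} follows the vector $Sx_n+u_n$. We split this vector into two parts and let $C$ act on only one of them.
\begin{prop}\label{prop:shift}
Under Assumption~\ref{as:1}, suppose that there exists $\varepsilon>0$ such that, for all $n\in\N$ and $x,y\in\H$,
\begin{equation}\label{eq:condQ}
\begin{cases}
\gamma_n\|Cx-Cy\|_{Q^{-1}}^2\leq2\scal{x-y}{Cx-Cy},\\
\|T_nx-T_ny\|_{Q^{-1}}^2+\|x-y\|_Q^2\leq(1-\varepsilon)\|x-y\|_S^2.
\end{cases}
\end{equation}
Let $x\in\bm Z$, set $R=S-Q$, and, for the sequences of Algorithm~\ref{algo:shift}, define
$E_n(x)=\|z_n-x\|_Q^2+\|x_n-x\|_R^2$. Then
\[
(\forall n\in\N)\quad E_{n+1}(x)\leq E_n(x)-\varepsilon\|x_{n+1}-x_n\|_S^2.
\]
\end{prop}
\begin{proof}
By \eqref{eq:condQ}, $R-\varepsilon S$ is monotone, so $R$ is strongly monotone. Since $Sx_n+u_n=Qz_n+Rx_n$, the recurrence \eqref{eq:shift} gives
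\begin{equation}\label{eq:incl}
Q(z_n-z_{n+1})+R(x_n-x_{n+1})-\gamma_nCz_n\in\gamma_nAx_{n+1}.
\end{equation}
Set $w=z_n-\gamma_nQ^{-1}(Cz_n-Cx)$. Expanding the square and using the first inequality in \eqref{eq:condQ}, we obtain $\|w-x\|_Q\leq\|z_n-x\|_Q$. As $-Cx\in Ax$, the monotonicity of $A$ and \eqref{eq:four} yield
\begin{align*}
0&\leq2\scal{w-z_{n+1}}{x_{n+1}-x}_Q+2\scal{x_n-x_{n+1}}{x_{n+1}-x}_R\\
&\leq E_n(x)-E_{n+1}(x)+\|z_{n+1}-x_{n+1}\|_Q^2-\|x_{n+1}-x_n\|_R^2.
\end{align*}
Finally, $\|z_{n+1}-x_{n+1}\|_Q=\|T_nx_{n+1}-T_nx_n\|_{Q^{-1}}$, and the second inequality in \eqref{eq:condQ} gives the claim.
\end{proof}
\begin{teo}\label{teo:shift}
Under Assumption~\ref{as:1} and \eqref{eq:condQ}, the sequence $(x_n)_{n\in\N}$ of Algorithm~\ref{algo:shift} converges weakly to a point in $\bm Z$. In particular, this holds if $Q=\beta S$ with $\beta\in\left]0,1\right[$ and
\begin{equation}\label{eq:condbeta}
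\sup_n\gamma_n\leq2\mu\beta\qquad\text{and}\qquad\sup_n\zeta_n^2<\beta(1-\beta).
\end{equation}
\end{teo}
\begin{proof}
Let $x\in\bm Z$. By Proposition~\ref{prop:shift}, $(E_n(x))_{n\in\N}$ converges, $(x_n)_{n\in\N}$ is bounded, and $x_{n+1}-x_n\to0$. Hence, $u_n\to0$ and $z_n-x_n\to0$. It follows that $E_n(x)-\|x_n-x\|_S^2\to0$, so $(\|x_n-x\|_S)_{n\in\N}$ converges. By \eqref{eq:incl},
\[
\gamma_n^{-1}\big(Q(z_n-z_{n+1})+R(x_n-x_{n+1})\big)+Cx_{n+1}-Cz_n\in(A+C)x_{n+1}.
\]
The left-hand side tends to $0$, so Lemma~\ref{lem:opial} applies. For $Q=\beta S$, \eqref{eq:condQ} holds whenever $\gamma_n/\beta\leq2\mu$ and $\zeta_n^2/\beta+\beta\leq1-\varepsilon$, and these follow from \eqref{eq:condbeta} for small $\varepsilon$.
\end{proof}
\begin{rem}
For $\beta=1/2$, \eqref{eq:condbeta} reads $\sup_n\gamma_n\leq\mu$ and $\sup_n\zeta_n<1/2$. For constant parameters, the latter is what \eqref{eq:old} requires when $C$ is absent, and \eqref{eq:old} implies \eqref{eq:condbeta} with $\beta=\max\{1/2,\gamma_0/(2\mu)\}$.
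\end{rem}

\subsection{Convergence of Algorithm~\ref{algo:track}}
The error in $h_n$ enters the forward step and the backward step with opposite signs. The update of $h_n$ cancels what remains.
\begin{prop}\label{prop:track}
Under Assumption~\ref{as:1}, let $x\in\bm Z$ and, for the sequences of Algorithm~\ref{algo:track}, define $E_n(x)=\|x_n-x\|_S^2+\delta^{-1}\|h_n-Cx\|_{S^{-1}}^2$. Then, for every $n\in\N$,
\begin{align*}
E_{n+1}(x)\leq E_n(x)&-\gamma_n(2\mu-\gamma_n)\|Cx_n-Cx\|_{S^{-1}}^2-\gamma_n^2\|h_n-Cx\|_{S^{-1}}^2\\
&-(1-\zeta_n^2-\delta\gamma_n^2)\|p_{n+1}-y_n\|_S^2.
\end{align*}
\end{prop}
\begin{proof}
Set $g=h_n-Cx$ and $c=Cx_n-Cx$. Then $y_n-x-\gamma_nS^{-1}g=x_n-x-\gamma_nS^{-1}c$. Taking squared norms and using the cocoercivity of $C$, we get
\begin{equation}\label{eq:t1}
\|y_n-x\|_S^2\leq\|x_n-x\|_S^2-\gamma_n(2\mu-\gamma_n)\|c\|_{S^{-1}}^2-\gamma_n^2\|g\|_{S^{-1}}^2+2\gamma_n\scal{g}{y_n-x}.
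\end{equation}
The second and third lines of \eqref{eq:track} give
\begin{equation}\label{eq:incl2}
S(y_n-x_{n+1})-\gamma_nh_n\in\gamma_nAp_{n+1}\quad\text{and}\quad\|x_{n+1}-p_{n+1}\|_S\leq\zeta_n\|p_{n+1}-y_n\|_S.
\end{equation}
By monotonicity, $\scal{y_n-x_{n+1}}{p_{n+1}-x}_S\geq\gamma_n\scal{g}{p_{n+1}-x}$. Hence, by \eqref{eq:four},
\begin{equation}\label{eq:t2}
\|x_{n+1}-x\|_S^2\leq\|y_n-x\|_S^2-(1-\zeta_n^2)\|p_{n+1}-y_n\|_S^2-2\gamma_n\scal{g}{p_{n+1}-x}.
\end{equation}
The last line of \eqref{eq:track} gives
\begin{equation}\label{eq:t3}
\delta^{-1}\|h_{n+1}-Cx\|_{S^{-1}}^2=\delta^{-1}\|g\|_{S^{-1}}^2+\delta\gamma_n^2\|p_{n+1}-y_n\|_S^2+2\gamma_n\scal{g}{p_{n+1}-y_n}.
\end{equation}
The inner products cancel when \eqref{eq:t1}, \eqref{eq:t2}, and \eqref{eq:t3} are added.
\end{proof}
\begin{teo}\label{teo:track}
Under Assumption~\ref{as:1}, suppose that $\sup_n\gamma_n<2\mu$ and $\sup_n\zeta_n<1$. Let $\delta>0$ be small enough that $\sup_n(\zeta_n^2+\delta\gamma_n^2)<1$. Then the sequence $(x_n)_{n\in\N}$ of Algorithm~\ref{algo:track} converges weakly to a point in $\bm Z$.
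\end{teo}
\begin{proof}
Let $x\in\bm Z$. By Proposition~\ref{prop:track}, $(E_n(x))_{n\in\N}$ converges, $Cx_n\to Cx$, $h_n\to Cx$, and $p_{n+1}-y_n\to0$. Thus, $(\|x_n-x\|_S)_{n\in\N}$ converges, $y_n-x_n\to0$, and $x_{n+1}-p_{n+1}\to0$. Since $C$ is Lipschitz, $Cp_{n+1}-h_n\to0$. By \eqref{eq:incl2}, the vector $\gamma_n^{-1}S(y_n-x_{n+1})+Cp_{n+1}-h_n$ lies in $(A+C)p_{n+1}$. It tends to $0$, so Lemma~\ref{lem:opial} applies.
\end{proof}

\section{Particular Cases}\label{sec:pc}
Let $B\colon\H\to\H$ be $\zeta$-Lipschitz with $\zeta>0$, let $C$ be $\mu$-cocoercive, and let $\tilde A\colon\H\to2^\H$ be such that $A=\tilde A+B$ is maximally monotone. We consider the problem
\begin{equation}\label{eq:three}
\text{find }x\in\H\text{ such that }0\in(\tilde A+B+C)x,
\end{equation}
assumed to have a solution. In the first two subsections, $S=\id$, $\gamma_n=\gamma$, and $M_n=\id/\gamma-B$, so that $T_n=-\gamma B$ and $\zeta_n=\gamma\zeta$.

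\subsection{Forward-Half-Reflected-Backward}
Set $s=\min\{2\mu,1/\zeta\}$ and note that $\Gamma_2=s/(1+s^2\zeta^2)$. With $Q=(\gamma/s)\id$ and $u_0=-\gamma(Bx_0-Bx_{-1})$, Algorithm~\ref{algo:shift} becomes
\begin{equation}\label{eq:sFHRB}
(\forall n\in\N)\quad\left\lfloor\begin{aligned}
&z_n=x_n-s(Bx_n-Bx_{n-1}),\\
&x_{n+1}=J_{\gamma\tilde A}\big(x_n-\gamma(2Bx_n-Bx_{n-1}+Cz_n)\big).
\end{aligned}\right.
\end{equation}
FHRB is the same recurrence with $z_n=x_n$. For $\beta=\gamma/s$, \eqref{eq:condbeta} is equivalent to $\gamma<\Gamma_2$. Hence, $(x_n)_{n\in\N}$ converges weakly to a solution to \eqref{eq:three} for every $\gamma\in\left]0,\Gamma_2\right[$.

\subsection{Forward-Backward-Half-Forward}
Algorithm~\ref{algo:track} becomes
\begin{equation}\label{eq:tFBHF}
(\forall n\in\N)\quad\left\lfloor\begin{aligned}
&y_n=x_n-\gamma(Cx_n-h_n),\\
&p_{n+1}=J_{\gamma\tilde A}\big(x_n-\gamma(By_n+Cx_n)\big),\\
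&x_{n+1}=p_{n+1}-\gamma(Bp_{n+1}-By_n),\\
&h_{n+1}=h_n+\delta\gamma(p_{n+1}-y_n).
\end{aligned}\right.
\end{equation}
FBHF is the same recurrence with $y_n=x_n$. By Theorem~\ref{teo:track}, $(x_n)_{n\in\N}$ converges weakly to a solution to \eqref{eq:three} for every $\gamma\in\left]0,\Gamma_3\right[$ and $\delta\in\left]0,\gamma^{-2}-\zeta^2\right[$.
\begin{rem}
The original methods can diverge in the new ranges. Identify $\R^2$ with $\mathbb C$ and take $\tilde A=0$, $Bx=ix$, and $Cx=2x$. Then $\zeta=1$, $\mu=1/2$, $\Gamma_2=1/2$, and $\Gamma_3=1$. For $\gamma=0.45$, the characteristic polynomial $r^2-(1-2\gamma-2i\gamma)r-i\gamma$ of FHRB has a root of modulus greater than $1.06$. For $\gamma=0.8$, FBHF multiplies the iterate by $(1-i\gamma)(1-2\gamma)-\gamma^2=-1.24+0.48i$.
\end{rem}

\subsection{Primal-Dual with Block-Triangular Resolvent}\label{sec:pd}
Let $\G$ be a real Hilbert space, let $A_1$ and $A_2$ be maximally monotone on $\H$ and $\G$, and let $L\colon\H\to\G$ be linear and bounded. Let $B$ be monotone and $\zeta$-Lipschitz, and let $\tilde C$ be $\mu$-cocoercive. For $\sigma,\tau>0$, we follow \cite[Section~6.1]{MBG} and define on $\H\times\G$
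\begin{align*}
A(x,v)&=((A_1+B)x+L^*v)\times(A_2^{-1}v-Lx),&C(x,v)&=(\tilde Cx,0),\\
M_n(x,v)&=(x/\tau-Bx-L^*v,\ v/\sigma-Lx),&S(x,v)&=(x-\tau L^*v,\ \tau v/\sigma-\tau Lx).
\end{align*}
Suppose that $A+C$ has a zero. Take $\gamma_n=\tau$, so that $T_n(x,v)=(-\tau Bx,0)$, and let $Q(x,v)=(\tau x/s,\eta v)$ with $\eta>0$. Algorithm~\ref{algo:shift} becomes
\[
(\forall n\in\N)\quad\left\lfloor\begin{aligned}
&z_n=x_n-s(Bx_n-Bx_{n-1}),\\
&x_{n+1}=J_{\tau A_1}\big(x_n-\tau(L^*v_n+2Bx_n-Bx_{n-1}+\tilde Cz_n)\big),\\
&v_{n+1}=J_{\sigma A_2^{-1}}\big(v_n+\sigma L(2x_{n+1}-x_n)\big).
\end{aligned}\right.
\]
We claim that $(x_n,v_n)_{n\in\N}$ converges weakly to a zero of $A+C$ if
\begin{equation}\label{eq:condpd}
\sigma\tau\|L\|^2+\tau/\Gamma_2<1.
\end{equation}
The first inequality in \eqref{eq:condQ} holds because $s\leq2\mu$. For two points with difference $(x,v)$, the left-hand side of the second one is at most $(\tau/\Gamma_2)\|x\|^2+\eta\|v\|^2$. By \eqref{eq:condpd}, the quadratic form $\|(x,v)\|_S^2-(\tau/\Gamma_2)\|x\|^2$ is coercive, so \eqref{eq:condQ} holds for small $\eta$ and $\varepsilon$. Since $\|\cdot\|_{S^{-1}}\leq\|\cdot\|_{Q^{-1}}$, \eqref{eq:condQ} also gives the cocoercivity of $C$ with respect to $S$ and Assumption~\ref{as:1}. Theorem~\ref{teo:shift} proves the claim. The condition in \cite[Corollary~6.1]{MBG} is \eqref{eq:condpd} with $\Gamma_1$ in place of $\Gamma_2$.

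\section{Optimal Linear Rates}\label{sec:opt}
Fix $\rho,\zeta,\mu>0$ and set $\kappa=1/(2\mu)$. Let $\mathcal P$ be the class of problems \eqref{eq:three} in which $A=\tilde A+B$ is also $\rho$-strongly monotone. Each of them has a unique solution $\bar x$. We call $t>0$ \emph{admissible} if $1/t+\rho>\zeta$. In that case,
\[
\id+t\tilde A=t(A-\rho\,\id)+\big((1+t\rho)\id-tB\big)
\]
is the sum of a maximally monotone operator and a strongly monotone Lipschitz operator. Hence, $J_{t\tilde A}$ is single valued with full domain.

A \emph{method} knows $\rho$, $\zeta$, $\mu$, and a starting point $x_0$. It accesses the problem by querying $Bz$, $Cz$, or $J_{t\tilde A}z$ with $t$ admissible. Its queries and its output are arbitrary deterministic functions of the earlier answers. An \emph{iteration} consists of a bounded number of evaluations of $B$ and $C$, followed by one resolvent. We distinguish three classes by the evaluations allowed in an iteration.
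\begin{itemize}
\item[$\M_1$:] Any number of evaluations of $B$ and $C$, at points fixed at the start of the iteration.
\item[$\M_2$:] One evaluation of $B$ and one of $C$, in the same order at every iteration. The second point may depend on the first answer.
\item[$\M_3$:] One evaluation of $C$ and any number of evaluations of $B$, in any order. Each point may depend on all earlier answers.
\end{itemize}
The class $\M_1$ contains FHRB and the semi-reflected method of \cite{CV}. It also contains both algorithms of \cite{RV} with the kernels $\id/\gamma_n-B$, for all inertial, momentum, and relaxation parameters and all restart rules. Indeed, these algorithms evaluate $B$ and $C$ only at affine combinations of the starting points and earlier resolvent outputs. The recurrence \eqref{eq:sFHRB} lies in $\M_2$, while FBHF and \eqref{eq:tFBHF} lie in $\M_3$.

Writing $\hat x$ for the output after $n$ iterations, we define
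\[
\mathcal R_i(n)=\inf_{\text{methods in }\M_i}\ \ \sup_{\text{problems in }\mathcal P,\ \bar x\neq x_0}\ \frac{\|\hat x-\bar x\|}{\|x_0-\bar x\|}.
\]
Set $\hat\kappa=\max\{\kappa,(\sqrt{\rho^2+4\zeta^2}-\rho)/2\}$ and $\Lambda=\max\{\zeta,\kappa\}$. Define $q_1,q_2,q_3\in\left]0,1\right[$ by
\begin{align}
\rho+\kappa&=\zeta\Big(\frac1{q_1}-q_1\Big)+\frac\kappa{q_1},\label{eq:q1}\\
q_2^2&=\frac{\hat\kappa^2+\zeta^2}{(\hat\kappa+\rho)^2+\zeta^2},\label{eq:q2}\\
\rho+\kappa&=\frac\Lambda2\Big(\frac1{q_3}-q_3\Big)+\frac\kappa2\Big(\frac1{q_3}+q_3\Big).\label{eq:q3}
\end{align}
The right-hand sides of \eqref{eq:q1} and \eqref{eq:q3} decrease from $+\infty$ to $\kappa$ on $\left]0,1\right]$, so $q_1$ and $q_3$ are well defined. We will show that $\mathcal R_i(n)^{1/n}\to q_i$.

\subsection{Upper bounds}
The operator $N=\id-C/\kappa$ is nonexpansive. All three upper bounds come from the next inequality.
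\begin{lem}\label{lem:key}
For a problem in $\mathcal P$, let $(p,a)\in\gra A$, $z\in\H$, and $\tau>0$. Then
\begin{align*}
2\scal{a+Cz+\kappa(p-z)}{p-\bar x}\geq{}&\Big(2\rho+2\kappa-\frac\kappa\tau\Big)\|p-\bar x\|^2-\kappa\tau\|z-\bar x\|^2\\
&+\frac\kappa\tau\|p-\bar x-\tau(Nz-N\bar x)\|^2.
\end{align*}
\end{lem}
\begin{proof}
Set $r=Nz-N\bar x$. Then $a+Cz+\kappa(p-z)=(a+C\bar x)+\kappa(p-\bar x)-\kappa r$. By strong monotonicity, the left-hand side is at least $2(\rho+\kappa)\|p-\bar x\|^2-2\kappa\scal{r}{p-\bar x}$. It remains to use $\|r\|\leq\|z-\bar x\|$ in the identity
\[
-2\scal{r}{p-\bar x}=\tau^{-1}\|p-\bar x-\tau r\|^2-\tau^{-1}\|p-\bar x\|^2-\tau\|r\|^2.\qedhere
\]
\end{proof}
The recurrences below adapt FHRB, \eqref{eq:sFHRB}, and \eqref{eq:tFBHF} to the modulus $\rho$. Damping the reflection as in (1) is the idea of the operator extrapolation method \cite{KLL}.
\begin{prop}\label{prop:upper}
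Consider a problem in $\mathcal P$. In (1) and (2), set $x_{-1}=x_0$ and $b_n=Bx_n-Bx_{n-1}$. In each case below, $\gamma$ is admissible and the estimate holds for every $n\in\N$.
\begin{enumerate}
\item Let $q=q_1$, let $1/\gamma=\kappa+2\zeta q$, and iterate
\[
x_{n+1}=J_{\gamma\tilde A}\big(x_n-\gamma(Bx_n+q^2b_n+Cx_n)\big).
\]
Then $\hat x_n=x_n-qb_n/(2\zeta+\kappa)$ satisfies $\|\hat x_n-\bar x\|\leq q^n\|x_0-\bar x\|$.
\item Let $q=q_2$, let $m=\hat\kappa+\rho$, let $1/\gamma=\hat\kappa+\zeta^2/m$, and iterate
\[
\left\lfloor\begin{aligned}
&z_n=x_n-b_n/m,\\
&x_{n+1}=J_{\gamma\tilde A}\big(x_n-\gamma(Bx_n+\hat\kappa b_n/m+Cz_n)\big).
\end{aligned}\right.
\]
Then $\hat x_n=(q^2m^2z_n+\zeta^2x_n)/(q^2m^2+\zeta^2)$ satisfies $\|\hat x_n-\bar x\|\leq q^n\|x_0-\bar x\|$.
\item Let $q=q_3$, let $1/\gamma=\kappa+q(\Lambda-\kappa)$, let $w_0=x_0-qNx_0$, and iterate
\[
\left\lfloor\begin{aligned}
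&y_n=x_n+(\kappa/\Lambda)(w_n+qNx_n-x_n),\\
&p_{n+1}=J_{\gamma\tilde A}\big(x_n-\gamma(By_n+Cx_n)\big),\\
&x_{n+1}=p_{n+1}-(q/\Lambda)(Bp_{n+1}-By_n),\\
&w_{n+1}=q^2w_n+(1-q^2)(p_{n+1}-qNx_n).
\end{aligned}\right.
\]
Then $\|x_n-\bar x\|\leq\sqrt{2/(1-q)}\,q^n\|x_0-\bar x\|$.
\end{enumerate}
\end{prop}
\begin{proof}
In the three cases, $1/\gamma+\rho$ equals
\[
\zeta\Big(\frac1q+q\Big)+\frac\kappa q,\qquad m+\frac{\zeta^2}m,\qquad\frac\Lambda2\Big(\frac1q+q\Big)+\frac\kappa2\Big(\frac1q-q\Big),
\]
and each of these exceeds $\zeta$. After a translation, which replaces $w_n$ by $w_n-(1-q)\bar x$ in (3), we may assume that $\bar x=0$. Set $d_n=x_n-x_{n-1}$, so that $\|b_n\|\leq\zeta\|d_n\|$.

(1) The recurrence provides $a\in Ax_{n+1}$ with
\[
a+Cx_n+\kappa d_{n+1}=-2\zeta qd_{n+1}+b_{n+1}-q^2b_n.
\]
Set $c=(2\zeta+\kappa)/q$. By \eqref{eq:q1}, $2\rho+2\kappa-\kappa/q+2\zeta q=c$. Hence, Lemma~\ref{lem:key} with $z=x_n$ and $\tau=q$, together with \eqref{eq:four}, gives
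\[
c\|x_{n+1}\|^2-2\scal{b_{n+1}}{x_{n+1}}+2\zeta q\|d_{n+1}\|^2\leq q^2\big(c\|x_n\|^2-2\scal{b_n}{x_n}\big)-2q^2\scal{b_n}{d_{n+1}}.
\]
Moreover, $-2q^2\scal{b_n}{d_{n+1}}\leq\zeta q(q^2\|d_n\|^2+\|d_{n+1}\|^2)$. Therefore,
\[
\Phi_n=c\|x_n\|^2-2\scal{b_n}{x_n}+\zeta q\|d_n\|^2
\]
satisfies $\Phi_{n+1}\leq q^2\Phi_n$. Since $\|b_n\|^2/c\leq\zeta q\|d_n\|^2$, we have $c\|\hat x_n\|^2\leq\Phi_n\leq q^{2n}c\|x_0\|^2$.

(2) Since $\hat\kappa\geq\kappa$, the operator $C$ is $1/(2\hat\kappa)$-cocoercive, and Lemma~\ref{lem:key} holds with $\hat\kappa$ in place of $\kappa$. The recurrence provides $a\in Ax_{n+1}$ with
\[
a+Cz_n+\hat\kappa(x_{n+1}-z_n)=-(\zeta^2/m)d_{n+1}+m(x_{n+1}-z_{n+1}).
\]
We apply the lemma with $z=z_n$ and $\tau=q^2m/\hat\kappa$, multiply by $m$, and use \eqref{eq:four}:
\begin{multline*}
\zeta^2\big(\|x_n\|^2-\|x_{n+1}\|^2-\|d_{n+1}\|^2\big)+m^2\big(\|x_{n+1}\|^2-\|z_{n+1}\|^2\big)+\|b_{n+1}\|^2\\
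\geq(2m^2-\hat\kappa^2/q^2)\|x_{n+1}\|^2-q^2m^2\|z_n\|^2.
\end{multline*}
By \eqref{eq:q2}, $m^2+\zeta^2-\hat\kappa^2/q^2=\zeta^2/q^2$. Thus, $\Phi_n=q^2m^2\|z_n\|^2+\zeta^2\|x_n\|^2$ satisfies $\Phi_{n+1}\leq q^2\Phi_n$. The estimate follows from $z_0=x_0$ and the convexity of $\|\cdot\|^2$.

(3) Write $p=p_{n+1}$, $e=p-qNx_n$, and $\bar w=-qN0$. The recurrence provides $a\in Ap$ with
\[
a+Cx_n+\kappa(p-x_n)=q(\Lambda-\kappa)(x_n-p)+(\Lambda/q)(p-x_{n+1}).
\]
We apply Lemma~\ref{lem:key} with $z=x_n$ and $\tau=q$, and use \eqref{eq:four}. By \eqref{eq:q3}, $2\rho+2\kappa-\kappa/q=\Lambda/q-q(\Lambda-\kappa)$, so the terms in $\|p\|^2$ cancel. After multiplying by $q$, we obtain
\[
\Lambda\|x_{n+1}\|^2+\kappa\|e-\bar w\|^2\leq q^2\Lambda\|x_n\|^2-q^2(\Lambda-\kappa)\|p-x_n\|^2+\Lambda\|p-x_{n+1}\|^2.
\]
We have $\|p-x_{n+1}\|\leq q\|p-y_n\|$ and $\Lambda(p-y_n)=(\Lambda-\kappa)(p-x_n)+\kappa(e-w_n)$. By convexity, $\Lambda\|p-y_n\|^2\leq(\Lambda-\kappa)\|p-x_n\|^2+\kappa\|e-w_n\|^2$. Hence,
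\[
\Lambda\|x_{n+1}\|^2+\kappa\big(\|e-\bar w\|^2-q^2\|e-w_n\|^2\big)\leq q^2\Lambda\|x_n\|^2.
\]
By \eqref{eq:convex}, the expression in parentheses equals $(\|w_{n+1}-\bar w\|^2-q^2\|w_n-\bar w\|^2)/(1-q^2)$. Thus,
\[
\Phi_n=\Lambda\|x_n\|^2+\frac\kappa{1-q^2}\|w_n-\bar w\|^2
\]
satisfies $\Phi_{n+1}\leq q^2\Phi_n$. Finally, $\|w_0-\bar w\|\leq(1+q)\|x_0\|$ gives $\Phi_0\leq2\Lambda\|x_0\|^2/(1-q)$.
\end{proof}

\subsection{Lower bounds}
We use problems that reveal one block of coordinates per iteration, together with a resisting oracle. Both techniques are classical \cite{NY,Nes,CDHS}; see \cite{PR} for an exact bound of this kind for contractions. What is needed here are blocks that match Proposition~\ref{prop:upper} exactly.

Let $\G=\ell^2(\N;\R^d)$, let $U$ be the right shift on $\G$, and let $d\times d$ matrices act on each term of a sequence. Let $V_n$ be the subspace of sequences $(x_k)_{k\in\N}$ with $x_k=0$ for $k\geq n$. Consider operators $D$, $B$, and $N$ on $\G$, each of the form $P_0+P_1U+P_{-1}U^*$ with matrix coefficients. For $q\in\left]0,1\right[$, we call $(D,B,N)$ a \emph{$q$-model for $\M_i$} if the following hold.
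\begin{itemize}
\item[(a)] $\|B\|\leq\zeta$, $\|N\|\leq1$, $D+B-\rho\,\id$ is skew, and $DV_n\subset V_n$ for every $n$.
\item[(b)] The matrix $\Sigma$, obtained from $D+B+\kappa(\id-N)$ by replacing $U$ with $1/q$ and $U^*$ with $q$, is singular.
\item[(c)] Start from $F=V_n$ and go through the forward evaluations of an iteration in $\M_i$. Replace $F$ by $F+BF$ at an evaluation of $B$, and by $F+NF$ at an evaluation of $C$. For $\M_1$, make instead the single replacement by $F+BF+NF$. Then $F$ always remains in $V_{n+1}$.
\end{itemize}
\begin{lem}\label{lem:model}
Suppose that $\H$ is infinite dimensional and that there is a $q$-model for $\M_i$. Then $\mathcal R_i(n)\geq q^n$ for every $n\in\N$.
\end{lem}
\begin{proof}
By translation, we may assume that $x_0=0$. The operator $C=\kappa(\id-N)$ is $\mu$-cocoercive. Take $e\neq0$ with $\Sigma e=0$, and set $x^*=(q^ke)_{k\in\N}$ and $f=(D+B+C)x^*$. For $k\geq1$, $f_k=q^k\Sigma e=0$, so $f\in V_1$. For a linear isometry $W\colon\G\to\H$, define
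\[
\tilde A_Wx=W(DW^*x-f)+\rho(x-WW^*x),\qquad B_W=WBW^*,\qquad C_W=WCW^*.
\]
By (a), this problem belongs to $\mathcal P$, and its solution is $Wx^*$. For admissible $t$, the operator $\id+tD$ is strongly monotone, hence invertible. It maps each finite-dimensional space $V_k$ into itself, and therefore onto itself. Moreover,
\begin{equation}\label{eq:resW}
J_{t\tilde A_W}z=W(\id+tD)^{-1}(W^*z+tf)+\frac{z-WW^*z}{1+t\rho}.
\end{equation}

Given a method, we construct $W$ while it runs. At every moment, $W$ is defined on a finite-dimensional subspace $F\subset\G$, initially $V_0=\{0\}$. Whenever $F$ is enlarged to $F'$, we extend $W$ isometrically so that $W(F'\cap F^\perp)$ is orthogonal to all the points queried so far, including the current ones. This is possible because $\H$ is infinite dimensional. Consequently, if $z$ is queried when the current subspace is $F$, then $W^*z$ lies in $F$ and does not depend on the later extensions.

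At forward queries, we enlarge $F$ as in (c), which determines the answers. At the resolvent query of iteration $k+1$, we have $F\subset V_{k+1}$ by (c), and we enlarge $F$ to $V_{k+1}$. This determines the answer by \eqref{eq:resW}. After $n$ iterations, $F=V_n$. We treat the output $\hat x$ as one more queried point and extend $W$ to all of $\G$. Every answer given is then correct for $(\tilde A_W,B_W,C_W)$, and $W^*\hat x\in V_n$. Therefore,
\[
\|\hat x-Wx^*\|\geq\|W^*\hat x-x^*\|\geq\operatorname{dist}(x^*,V_n)=q^n\|x_0-Wx^*\|.\qedhere
\]
\end{proof}
\begin{prop}\label{prop:models}
For every $i\in\{1,2,3\}$, there is a $q_i$-model for $\M_i$.
\end{prop}
\begin{proof}
Write $q=q_i$. When $d=2$, let $(e_1,e_2)$ be the canonical basis and let $\Omega$ be the rotation by $\pi/2$. Let $V_n^j$ be the set of sequences in $V_{n+1}$ whose term $x_n$ is a multiple of $e_j$.

\emph{Class $\M_1$.} Take $d=1$, $D=\rho\,\id+\zeta U^*$, $B=-\zeta U$, and $N=U$. Properties (a) and (c) are clear, and $\Sigma=\rho+\zeta q-\zeta/q+\kappa-\kappa/q=0$ by \eqref{eq:q1}.

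\emph{Class $\M_2$, with $\zeta^2>\kappa(\kappa+\rho)$.} Here $\hat\kappa(\hat\kappa+\rho)=\zeta^2$, so \eqref{eq:q2} gives $q=\hat\kappa/\zeta$ and
\begin{equation}\label{eq:rhoa}
\rho=\zeta(1/q-q).
\end{equation}
Take $d$, $D$, and $B$ as above, and $N=\id$. Then $\Sigma=0$, and only the evaluation of $B$ enlarges $F$.

\emph{Class $\M_2$, with $\zeta^2\leq\kappa(\kappa+\rho)$.} Here $\hat\kappa=\kappa$. We give one model for each of the two orders of evaluation, which suffices because Lemma~\ref{lem:model} treats one method at a time. With $m=\kappa+\rho$, \eqref{eq:q2} reads
\begin{equation}\label{eq:qm}
q^2m^2=\kappa^2+(1-q^2)\zeta^2.
\end{equation}
Also, $q^2m^2-\zeta^2=(\kappa^2m^2-\zeta^4)/(m^2+\zeta^2)\geq0$. We may therefore set
\[
\xi=\frac\zeta{qm}\in\left]0,1\right],\qquad\eta=\sqrt{1-\xi^2},\qquad e=\xi e_1+\eta e_2,\qquad\tau=\frac{q^2m}\kappa.
\]
By \eqref{eq:qm},
\begin{equation}\label{eq:tau}
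\xi^2+\frac{\eta^2}{q^2}=\frac{1-(1-q^2)\xi^2}{q^2}=\frac1{\tau^2}.
\end{equation}
Suppose first that $B$ is evaluated before $C$. For some $\omega\in\R$, take
\[
D=\rho\,\id+\omega\Omega+\zeta ee_1^\top U^*,\qquad B=-\zeta e_1e^\top U,\qquad N=\tau\Big(\xi ee_1^\top+\frac\eta qee_2^\top U\Big).
\]
Then $D+B-\rho\,\id=\omega\Omega+B-B^*$ is skew. With $x_{-1}=0$, the Cauchy--Schwarz inequality and \eqref{eq:tau} give $\|(Nx)_k\|^2\leq(e_1^\top x_k)^2+(e_2^\top x_{k-1})^2$. Hence, $\|N\|\leq1$ and (a) holds. By \eqref{eq:tau} and \eqref{eq:qm},
\begin{equation}\label{eq:rhob}
e^\top\Sigma e=m-\zeta\xi\Big(\frac1q-q\Big)-\frac\kappa\tau=m-\frac{(1-q^2)\zeta^2+\kappa^2}{q^2m}=0
\end{equation}
for every $\omega$. We choose $\omega$ so that $(\Omega e)^\top\Sigma e=0$ as well. Then $\Sigma e=0$, which is (b). Property (c) follows from $BV_n\subset V_n^1$ and $NV_n^1\subset V_{n+1}$.

If $C$ is evaluated before $B$, we transpose the matrix coefficients and keep $U$ and $U^*$:
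\[
D'=\rho\,\id-\omega\Omega+\zeta e_1e^\top U^*,\qquad B'=-\zeta ee_1^\top U,\qquad N'=\tau\Big(\xi e_1e^\top+\frac\eta qe_2e^\top U\Big).
\]
By \eqref{eq:tau}, $\|N'x\|^2=\sum_k(e^\top x_k)^2\leq\|x\|^2$, and (a) follows as before. The matrix in (b) is now $\Sigma^\top$, which is singular. Finally, $N'V_n\subset V_n^2$ and $B'V_n^2\subset V_{n+1}$.

\emph{Class $\M_3$, with $\zeta\leq\kappa$.} Here $q=\kappa/(\kappa+\rho)$. Take $d=1$, $D=\rho\,\id$, $B=0$, and $N=U$. Then $\Sigma=0$, and only the evaluation of $C$ enlarges $F$.

\emph{Class $\M_3$, with $\zeta>\kappa$.} Take $d=2$, $P=e_1e_2^\top U$, and
\[
D=\rho\,\id+\omega\Omega,\qquad B=\zeta(P^*-P),\qquad N=P^*+P.
\]
Since $((P^*\pm P)x)_k=\pm(e_2^\top x_{k-1})e_1+(e_1^\top x_{k+1})e_2$, we have $\|P^*\pm P\|\leq1$, and (a) holds. For $e=(e_1+e_2)/\sqrt2$, \eqref{eq:q3} gives
\[
e^\top\Sigma e=\rho+\kappa-\frac\zeta2\Big(\frac1q-q\Big)-\frac\kappa2\Big(\frac1q+q\Big)=0,
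\]
and we again choose $\omega$ so that $\Sigma e=0$. The subspace $V_n^1$ is invariant under $P$ and $P^*$, which gives (c).
\end{proof}
\begin{teo}\label{teo:minimax}
Let $\H$ be infinite dimensional, let $\rho,\zeta,\mu>0$, and let $q_1,q_2,q_3$ be given by \eqref{eq:q1}--\eqref{eq:q3}. Set $c_1=c_2=1$ and $c_3=\sqrt{2/(1-q_3)}$. Then the following hold.
\begin{enumerate}
\item For every $i\in\{1,2,3\}$ and $n\geq1$, $\ q_i^n\leq\mathcal R_i(n)\leq c_iq_i^{n-1}$.
\item $q_2<q_1$.
\item For fixed $\zeta$ and $\mu$, $\ (1-q_i)/\rho\to\Gamma_i$ as $\rho\downarrow0$.
\end{enumerate}
\end{teo}
\begin{proof}
(1) The lower bounds follow from Lemma~\ref{lem:model} and Proposition~\ref{prop:models}. Between two consecutive resolvents, the three recurrences of Proposition~\ref{prop:upper} evaluate $(Bx_n,Cx_n)$, $(Bx_n,Cz_n)$, and $(Bp_n,Cx_n,By_n)$, respectively. Hence, they lie in $\M_1$, $\M_2$, and $\M_3$. After $n$ iterations, the first two can output $\hat x_{n-1}$ and the third can output $x_{n-1}$.

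(2) We have $\rho+\kappa<\zeta(1/q_2-q_2)+\kappa/q_2$. This follows from \eqref{eq:rhoa} if $\zeta^2>\kappa(\kappa+\rho)$. Otherwise, it follows from \eqref{eq:rhob}, because $\xi\leq1$ and, by \eqref{eq:tau}, $1/\tau<1/q_2$. Since the right-hand side of \eqref{eq:q1} is decreasing in $q_1$, we obtain $q_2<q_1$.

(3) As $\rho\downarrow0$, we have $q_i\to1$ and $\hat\kappa\to\Lambda$. By \eqref{eq:q1}--\eqref{eq:q3}, the three limits are $1/(2\zeta+\kappa)$, $\Lambda/(\Lambda^2+\zeta^2)$, and $1/\Lambda$. These are $\Gamma_1$, $\Gamma_2$, and $\Gamma_3$.
\end{proof}
\begin{rem}\label{rem:scope}
\begin{enumerate}
\item The optimal rate in $\M_1$ is attained without inertia or relaxation. This is a worst-case statement, so it is compatible with the speed-ups observed on particular problems in \cite{RV}.
\item The models for $\M_1$ and $\M_2$ use the fact that $\tilde A$ and $B$ need not be monotone separately. If both are required to be monotone, our convergence results and upper bounds still apply, but we do not claim that $q_1$ and $q_2$ remain optimal.
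\item In the models for $\M_3$, the operator $\tilde A_W$ is maximally and $\rho$-strongly monotone, and $B_W$ is skew. Hence, $q_3$ is also optimal when both operators are monotone, with any resolvent parameter $t>0$. If $2\mu\zeta>1$, the subspace $V_n^1$ is invariant under both $B$ and $N$, so no number of forward evaluations per resolvent improves on $q_3$.
\end{enumerate}
\end{rem}

\section{Conclusions}\label{sec:conc}
The bound $\Gamma_1$ of FHRB is the exact price of evaluating the Lipschitz and the cocoercive operator simultaneously, and inertia and relaxation cannot lower that price in the worst case. Evaluating the two operators one after the other gives $\Gamma_2$. A second evaluation of the Lipschitz operator, with one auxiliary vector, removes the coupling and gives $\Gamma_3$. Both improvements hold for general nonlinear kernels, and the corresponding linear rates for \eqref{eq:three} are optimal among deterministic methods with the same evaluation pattern. We have not determined the optimal rates in $\M_1$ and $\M_2$ when $\tilde A$ and $B$ are separately monotone, and we have not tested the new methods numerically.

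\end{document}
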